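# Learning Graphical Models of Any Order in a Weak Random Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a binary graphical model on $p$ spins from i.i.d. samples when its interactions have arbitrary order $k$. General-purpose algorithms take time $p^{\Omega(k)}$, and in the worst case this is unavoidable unless sparse parities with noise can be learned faster. We show that an arbitrarily weak random external field breaks this barrier at every temperature, while all couplings remain adversarial. For every model of bounded degree, the neighborhood of each node is recovered with any prescribed probability $1-\delta$ from $O(\ln p)$ samples, in total time $O(p^2\ln p)$. For a class that includes diluted $k$-spin models on random regular hypergraphs, a second stage recovers the entire graph in polynomial time, with an exponent independent of $k$. We also prove that recovering the entire graph from $p^{o(1)}$ samples remains as hard as noisy parity.

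## 1 Introduction

The graph of a Graphical Model (GM) records which variables interact directly. Its reconstruction from samples was solved for trees by Chow and Liu [2]. For graphs of maximum degree $d$, Bresler, Mossel and Sly [3] showed that $O(\ln p)$ samples suffice, at the price of an exhaustive search in time $p^{O(d)}$. For Ising models, Bresler [4] reduced the time to $O(p^2\ln p)$. The interaction screening estimator of Vuffray, Misra, Lokhov and Chertkov [1] then brought the sample complexity close to the lower bound of [5]. Neither result needs decay of correlations.

The program proposed in [1] was to extend this to interactions of higher order. Such extensions exist [6, 7, 8], but they take time $p^{\Theta(k)}$ for order $k$. The reason is that a single $k$-spin interaction is a sparse parity with noise [6, 9]. The best known algorithms for that problem have an exponent linear in $k$ [10], and statistical-query algorithms cannot do better [9]. The same barrier appears in pairwise models with hidden spins [11].

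Several ways around it are known. Quasi-quadratic time is possible if correlations decay exponentially and neighbors are assumed to be correlated [3]. It is also possible if one observes a Glauber trajectory instead of independent samples [12]. In supervised learning, sparse functions become easy under randomly biased product distributions [13, 14], which is an instance of smoothed analysis [25].

The closest work to ours is by Chandrasekaran and Klivans [15], who perturb only the external field of a GM, as we do. They learn sparse functions under such a GM *when its graph is known*. To obtain the graph they rely on the $p^{\Theta(k)}$ algorithms.

In this paper we use the random field to learn the graph itself. It is not hard to see that the field makes any fixed conditional correlation between neighbors non-zero. At low temperature, however, this small correlation may be exceeded by correlations with polynomially many distant spins. Conditioning greedily on those spins does not settle the matter, because the conditioning set then depends on the field.

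We use two ideas.

- We regress a spin *linearly* on all the others, even though the model is not linear. The coefficient of a true neighbor is a holomorphic function of the nearby fields, with bounds that do not depend on $p$. It is large when these fields are strong. By analytic continuation it is rarely small when they are weak.
- To find the interactions missed by the regression, we look for pairs of spins whose joint flip leaves the unknown part of the energy unchanged. This is an exact symmetry, and in a random field distant pairs are unlikely to imitate it.

Node-wise linear regression is standard for Gaussian models [16], and Loh and Wainwright [17] studied when it has the correct support in discrete models. We only need it to produce a short list containing the neighbors.

The results have two limitations. The constants are triply exponential in the degree. Also, exact recovery from a single realization of the field is proved only under a condition on the hypergraph of interactions.

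Section 2 defines the problem and the estimators and states Theorems 1–3. Section 3 proves Theorems 1 and 2. Section 4 treats diluted spin glasses and proves Theorem 3. Section 5 lists open problems.

## 2 Main Results

Let $V=\{1,\dots,p\}$ and $\sigma\in\{-1,+1\}^V$. We write $\sigma^K=\prod_{i\in K}\sigma_i$, and $\sigma_J$ for the restriction of $\sigma$ to $J$. The GM with couplings $\theta^*$ in the field $\xi\in\mathbb R^V$ is

$$
\mu_\xi(\sigma)=\frac1Z\exp\Big(\sum_{K\subseteq V}\theta^*_K\,\sigma^K+\sum_{i\in V}\xi_i\sigma_i\Big).
$$

An *interaction* is a set $K$ with $|K|\ge2$ and $\theta^*_K\neq0$. Two spins are adjacent if some interaction contains both, and $\partial u$ is the set of neighbors of $u$. With $h_u(\sigma)=\sum_{K\ni u}\theta^*_K\sigma^{K\setminus u}$,

$$
\mathbb E[\sigma_u\mid\sigma_{V\setminus u}]=\tanh\big(h_u(\sigma)+\xi_u\big). \tag{1}
$$

### 2.1 Structure-Learning in a Random Field

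The couplings are arbitrary, subject to three assumptions with known parameters $d\ge 1$, $\gamma>0$ and $\alpha\in(0,1]$.

- **(A1)** $|\partial u|\le d$ for all $u$.
- **(A2)** $|h_u(\sigma)|\le\gamma$ for all $u$ and $\sigma$.
- **(A3)** If $v\in\partial u$, there is a configuration at which flipping $\sigma_v$ changes $h_u$ by at least $2\alpha$.

Assumption (A3) holds whenever each edge lies in an interaction with $|\theta^*_K|\ge\alpha$. The order of the interactions can be as large as $d+1$, and $\gamma$ can be any constant.

After the couplings are fixed, the fields $\xi_i$ are drawn once, independently and uniformly from $[-s,s]$, for a known $s\in(0,1]$. We observe $n$ i.i.d. samples from $\mu_\xi$ and do not observe $\xi$. Probabilities refer to both the field and the samples. Running time counts arithmetic operations.

Set $\kappa=\cosh^{-2}(\gamma+1)$. Whenever $|\xi_i|\le1$, Eq. (1) gives

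$$
\operatorname{Var}[\sigma_i\mid\sigma_{V\setminus i}]\ge\kappa,\qquad \mathbb P[\sigma_i=\pm1\mid\sigma_{V\setminus i}]\ge\kappa/4. \tag{2}
$$

### 2.2 The Regress-and-Screen Estimator

Fix a node $u$. For an affine function $g=w_0+\sum_{i\ne u}w_i\sigma_i$, let $|g|_1=|w_0|+\sum_i|w_i|$. The estimator uses constants $N_1,N_2,Q,\tau$, which are set in Section 3.2.

**Regression.** For each $j=1,\dots,N_1$, minimize the empirical mean of $(\sigma_u-g)^2$ over $|g|_1\le Q^j$, to accuracy $\tau/2$. Add the $N_2$ spins with the largest $|w_i|$ to a list $J$.

**Screening.** Compute the empirical conditional mean $\hat f(a)$ of $\sigma_u$ given $\sigma_J=a$, for every $a$ (set it to $0$ if $a$ is not observed). Output the set $\widehat{\partial u}$ of those $v\in J$ whose flip changes $\hat f$ by more than $\kappa\alpha$ at some $a$.

The second step is interaction screening restricted to $J$: the function $\operatorname{artanh}\hat f$ minimizes the empirical mean of $e^{-\sigma_uh}$ over all functions $h$ of $\sigma_J$.

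**Theorem 1 (Neighborhood Recovery).** *For every $\delta\in(0,1)$ there is a constant $C=C(d,\gamma,\alpha,s,\delta)$ with the following property. For every model satisfying (A1)–(A3), Regress-and-Screen uses at most $C\ln p$ samples, processes all nodes in time $Cp^2\ln p$, and satisfies*

$$
\mathbb P\big[\widehat{\partial u}=\partial u\big]\ge1-\delta\qquad\text{for every }u\in V.
$$

*One can take $\ln\ln C\le(2de^\gamma/\alpha)^{O(d)}\ln\frac{2}{s\delta}$.*

In expectation, all but a fraction $\delta$ of the neighborhoods are therefore exactly right. The theorem also applies to the visible marginal of a restricted Boltzmann machine with bounded degrees, bounded weights of either sign and bounded, randomly perturbed visible biases, provided that this marginal satisfies (A3).

If data are available under several independent fields, one can take $\delta=1/3$ and use a majority vote at each node. Hoeffding's inequality and a union bound give the following.

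**Corollary 1.** *Given $\lceil18\ln(p/\epsilon)\rceil$ independent realizations of the field and $C\ln p$ samples from each, the entire graph of any model satisfying (A1)–(A3) is recovered with probability at least $1-\epsilon$, in time $O(p^2\ln p\,\ln(p/\epsilon))$.*

### 2.3 Exact Recovery by Peeling

We return to a single realization of the field. Given a family $\mathcal F$ of interactions, call two spins *twins* if they lie in exactly the same members of $\mathcal F$.

**Definition.** A model is *$(r,\nu)$-peelable* if every non-empty family $\mathcal F$ of at most $\nu p$ interactions covers a spin $u$ with this property: the members of $\mathcal F$ that contain $u$ contain, altogether, at most $r$ spins that are not twins of $u$.

Section 4 shows that random regular $k$-uniform hypergraphs are $(2,\nu)$-peelable with high probability, for every $k\ge3$.

Let $S=\{u\}$ or $S=\{u,v\}$, and let $J$ be disjoint from $S$. Consider the events $\mathcal E=\{\sigma_J=a,\ \sigma_S\in\{b,-b\}\}$ and define

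$$
\Gamma(S,J)=\max_{\mathcal E}\ \max_{i\notin S\cup J}\ \Big|\mathbb E[1_{\mathcal E}]\,\mathbb E[1_{\mathcal E}\sigma_u\sigma_i]-\mathbb E[1_{\mathcal E}\sigma_u]\,\mathbb E[1_{\mathcal E}\sigma_i]\Big|. \tag{3}
$$

The expression inside the absolute value equals $\mu_\xi(\mathcal E)^2\operatorname{Cov}[\sigma_u,\sigma_i\mid\mathcal E]$. An empty maximum is zero. We say that $(S,J)$ *passes* if the empirical version of (3) is at most a threshold $\zeta$, set in Section 3.4. Only sets with $|J|\le\Delta:=2(d+1)^3+r$ are tested.

Whenever $(\{u\},J)$ passes, we apply the screening step to $J$, record the result as $\partial u$, and call $u$ *resolved*. For any $u$, let $\mathcal N(u)$ be the union of the sets $\partial w\cup\{w\}$ over resolved $w$ with $u\in\partial w$, with $u$ itself removed.

The **Peeling Estimator** first runs Regress-and-Screen and tests $(\{u\},\widehat{\partial u})$ for every $u$. It then repeats the following steps for each unresolved $u$, until a full sweep resolves nothing.

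1. Test $(\{u\},\mathcal N(u))$. If it passes, move to the next node.
2. Let $\mathcal T(u)$ be the set of $v\neq u$ for which $\big(\{u,v\},(\mathcal N(u)\cup\mathcal N(v))\setminus\{u,v\}\big)$ passes.
3. Test $(\{u\},\mathcal N(u)\cup\mathcal T(u)\cup X)$ for every $X\subseteq V\setminus u$ with $|X|\le r$.

**Theorem 2 (Exact Structure Learning).** *Let $r\ge1$ and $\nu,\epsilon\in(0,1)$. There is a constant $C=C(d,\gamma,\alpha,s,r,\nu,\epsilon)$ such that the Peeling Estimator uses at most $Cp^{6r+6}\ln p$ samples and time $Cp^{7r+9}\ln p$. For every model satisfying (A1)–(A3), with probability at least $1-\epsilon$:*

*(i) every recorded neighborhood is correct, and at most $\nu p$ nodes are unresolved;*

*(ii) if the model is $(r,\nu)$-peelable, every node is resolved.*

The exponents have not been optimized. What matters is that for fixed $r$ they do not depend on the order, the degree or the temperature.

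The last theorem explains the error $\delta$ in Theorem 1 and the polynomial sample size in Theorem 2. In the *noisy $k$-parity problem* on $m$ spins, one receives samples from the law proportional to $\exp(\sigma^T)$, where $T$ is a uniformly random $k$-subset, and must find $T$.

**Theorem 3 (Hardness with Few Samples).** *Fix $k\ge3$ and $s$, and let $p$ be large. Consider models whose only non-zero couplings are disjoint $k$-spin interactions of strength $1$. Suppose an algorithm recovers the graph of every such model in a random field with probability $9/10$, in time $t$, from $n\le p^{1/(3k)}$ samples. Then noisy $k$-parity on $\lfloor\sqrt p\rfloor$ spins can be solved with probability $4/5$ in time $t+O(p^2)$.*

## 3 Analysis

We control a regression coefficient as a function $F$ of $m$ fields, where $1\le m\le d$. Two conditions suffice.

**Condition 1.** $F$ is holomorphic on $\Omega=\{z\in\mathbb C^m:\|\operatorname{Im}z\|_1<\pi/3\}$, and $|F|\le1$ there.

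**Condition 2.** There is a real point $z^*$ with $\|z^*\|_\infty\le L$ and $|F(z^*)|\ge b$, where $0<b<1$.

The next proposition is a Cartan–Remez inequality of classical type; see [19]. The reduction to a ray is due to Brudnyi and Ganzburg [18].

**Proposition 1.** *Under Conditions 1 and 2, if $z$ is uniform on $[-s,s]^m$ and $0<\eta<1$, then $\mathbb P[|F(z)|\le\eta]\le C_1\eta^{1/D}$, where*

$$
D=4e^{2d(L+1)}\ln\frac1b,\qquad C_1=4ed\,(L+1)^d\,e^{2d(L+1)}s^{-d}.
$$

*Proof.* Fix a real direction $\omega$ with $\|\omega\|_\infty=1$. Let $\ell$ be the length of the set

$$
I=\{t\in[0,L+1]:|F(z^*+t\omega)|\le\eta\}.
$$

The map $y=\tanh(dt)$ sends the strip $|\operatorname{Im}t|<\pi/(4d)$ conformally onto the unit disc. Hence $G(y)=F(z^*+t\omega)$ is holomorphic in the disc, with $|G|\le1$ and $|G(0)|\ge b$. The image $I'$ of $I$ lies in $[0,\rho]$, where $\rho=\tanh(d(L+1))$ and $1-\rho\ge e^{-2d(L+1)}$. Its length satisfies $(1-\rho)\ell\le\ell'\le1$. Assume $\ell'>0$.

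Factoring out the Blaschke product over the zeros $a$ of $G$ gives

$$
-\ln|G(y)|=U(y)+\sum_aU_a(y),\qquad U_a(y)=\ln\Big|\frac{1-\bar ay}{y-a}\Big|\ge0,
$$

with $U$ harmonic and non-negative. We compare the average of each term over $I'$ with its value at $0$.

The function $U$, and every $U_a$ with $|a|\ge(1+\rho)/2$, is harmonic in the disc of radius $(1+\rho)/2$. By Harnack's inequality, its values on $I'$ are at most $4/(1-\rho)$ times its value at $0$.

If $|a|<(1+\rho)/2$, then $U_a(0)\ge(1-\rho)/2$. Since $U_a(y)\le\ln(2/|y-a|)$, its average over $I'$ is at most

$$
\frac1{\ell'}\int_{-\ell'/2}^{\ell'/2}\ln\frac2{|y|}\,dy=\ln\frac{4e}{\ell'}.
$$

Summing all terms,

$$
\ln\frac1\eta\le\frac4{1-\rho}\,\ln\frac{4e}{\ell'}\,\ln\frac1b\le D\ln\frac{4e}{\ell'}.
$$

Therefore $\ell\le4e\,e^{2d(L+1)}\eta^{1/D}$ for every direction $\omega$.

The cube $[-s,s]^m$ lies within $\ell_\infty$-distance $L+1$ of $z^*$. In $\ell_\infty$-polar coordinates around $z^*$, the part of the cube where $|F|\le\eta$ has volume at most $m2^m(L+1)^{m-1}\sup_\omega\ell$. Divide by $(2s)^m$. $\square$

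### 3.1 Continuation of Regression Coefficients

Fix an edge $(u,v)$, put $A=\partial u\setminus\{v\}$, and fix all fields outside $A$ at values in $[-1,1]$. For $z\in\mathbb R^A$, let $\mathbb E_z$ and $\|\cdot\|_z$ denote expectation and $L^2$-norm when the fields on $A$ equal $z$. Write $\mathcal L_z(g)=\mathbb E_z(\sigma_u-g)^2$.

Since $v\notin A$, Eq. (2) holds at $v$ for every $z$. Conditioning on all spins but $\sigma_v$ shows that every real or complex affine function $g$ satisfies

$$
\sqrt\kappa\,|w_v(g)|\le\|g\|_z, \tag{4}
$$

where $w_v(g)$ is the coefficient of $\sigma_v$ in $g$.

Let $\phi$ be any fixed vector of real affine functions of $\sigma_{V\setminus u}$ that includes $1$ and $\sigma_v$. For $\tau>0$, define

$$
c(z)=\operatorname*{argmin}_c\ \mathcal L_z(c\cdot\phi)+\tau\|c\|_2^2,\qquad g_z=c(z)\cdot\phi,\qquad W(z)=w_v(g_z). \tag{5}
$$

The next two lemmas verify Conditions 1 and 2. Their bounds do not depend on $p$ or on $\phi$.

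**Lemma 1.** *$W$ extends holomorphically to $\Omega$, and $|W|\le2/\sqrt\kappa$ there.*

*Proof.* The normal equations for (5) are

$$
\mathbb E_0\big[e^{z\cdot\sigma_A}(\phi\phi^\top+\tau I)\big]\,c=\mathbb E_0\big[e^{z\cdot\sigma_A}\sigma_u\phi\big].
$$

Their coefficients are entire in $z$. For $z=x+iy\in\Omega$, divide by $\mathbb E_0e^{x\cdot\sigma_A}$. This replaces $\mathbb E_0[e^{z\cdot\sigma_A}\,\cdot\,]$ by $\mathbb E_x[e^{iy\cdot\sigma_A}\,\cdot\,]$.

We have $\cos(y\cdot\sigma_A)\ge1/2$. Thus, for any complex $c$ and $g=c\cdot\phi$,

$$
\operatorname{Re}\ \bar c^{\,\top}\mathbb E_x\big[e^{iy\cdot\sigma_A}(\phi\phi^\top+\tau I)\big]c\ \ge\ \tfrac12\big(\|g\|_x^2+\tau\|c\|_2^2\big).
$$

So the matrix is invertible on $\Omega$, and the solution is holomorphic. At the solution, the left side equals $\operatorname{Re}\mathbb E_x[e^{iy\cdot\sigma_A}\sigma_u\bar g]\le\|g\|_x$. Hence $\|g\|_x\le2$, and (4) gives the bound. $\square$

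**Lemma 2.** *Let $L=\gamma+\ln\big(16\sqrt d/(\kappa^{3/2}\alpha)\big)$ and $\tau\le\kappa^3\alpha^2/16$. Then $|W(z^*)|\ge\kappa\alpha/2$ for some $z^*\in\{-L,L\}^A$.*

*Proof.* The function $f=\tanh(h_u+\xi_u)$ does not depend on $z$. By (A3) there is $a\in\{-1,1\}^A$ such that, on the event $\sigma_A=a$, $f$ coincides with a function $g^*=c_0+c_1\sigma_v$ with $|c_1|\ge\kappa\alpha$. Also $c_0^2+c_1^2\le1$, because $|c_0\pm c_1|\le1$.

Take $z^*=La$. Each spin of $A$ then disagrees with $a$ with probability at most $e^{-2(L-\gamma)}$, so

$$
\|f-g^*\|_{z^*}\le2\sqrt d\,e^{-(L-\gamma)}=\kappa^{3/2}\alpha/8.
$$

By (1), $\mathcal L_z(g)=\mathcal L_z(f)+\|f-g\|_z^2$. Comparing $g_{z^*}$ with $g^*$ in (5) gives $\|f-g_{z^*}\|_{z^*}^2\le\|f-g^*\|_{z^*}^2+\tau$. Consequently

$$
\|g_{z^*}-g^*\|_{z^*}\le2\|f-g^*\|_{z^*}+\sqrt\tau\le\kappa^{3/2}\alpha/2.
$$

By (4), $|W(z^*)-c_1|\le\kappa\alpha/2$. $\square$

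From now on, $C_1$ and $D$ are the constants of Proposition 1 for this $L$ and $b=\kappa^{3/2}\alpha/4$. Applying the proposition to $\sqrt\kappa\,W/2$ yields

$$
\mathbb P\big[|W(\xi_A)|\le\eta\big]\le C_1\eta^{1/D}\qquad\text{for }0<\eta<\kappa\alpha/2. \tag{6}
$$

If $A$ is empty, the probability is zero by Lemma 2.

**Remark.** Both lemmas also hold with $\tau=0$ when the features are linearly independent. Take the features $1$ and $(\sigma_i)_{i\ne u}$, and let $\Sigma$ be the covariance matrix of the spins. Then $|(\Sigma^{-1})_{uv}|=|W|/\min_g\mathcal L(g)\ge|W|$. So (6) holds for the entry of $\Sigma^{-1}$ at every edge, whatever the order of the interactions.

### 3.2 Regression from Logarithmically Many Samples

With $O(\ln p)$ samples we need the $\ell_1$-constraint, and the constrained minimizer is not analytic in the field. We show that at a suitable radius it is uniformly close to an estimator of the form (5). The radius is selected by an energy-increment argument, as in proofs of strong regularity lemmas [20]. Set

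$$
\eta=\min\Big\{\frac{\kappa\alpha}4,\Big(\frac{\delta}{2dC_1}\Big)^{D}\Big\},\qquad \tau=\frac{\kappa\eta^2}{64},\qquad M=\Big\lceil\frac{2d}\tau\Big\rceil^{d},
$$

$$
Q=\sqrt{\frac{M+2}\tau},\qquad N_1=\Big\lceil\frac M\tau\Big\rceil,\qquad N_2=\Big\lceil\frac{20(d+1)}{\kappa\eta^2}\Big\rceil.
$$

Call $g$ a *near-minimizer at level $j$* if $|g|_1\le Q^j$ and its true loss is within $\tau$ of the minimum over that ball.

**Lemma 3.** *Let $(u,v)$ be an edge. With probability at least $1-\delta/(2d)$ over the field, there is $j\in\{1,\dots,N_1\}$ such that every near-minimizer $g$ at level $j$ has $|w_v(g)|\ge\eta/2$.*

*Proof.* Condition on the fields outside $A$. Let

$$
\Lambda_j(z)=\min_{|g|_1\le Q^j}\mathcal L_z(g)\in[0,1].
$$

Choose at most $M$ grid points $z^l$ such that every $z\in[-1,1]^A$ is within $\ell_1$-distance $\tau/2$ of one of them. The probabilities of any configuration under $z$ and under that grid point differ by a factor of at most $e^\tau$.

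The sum $\sum_l\Lambda_j(z^l)$ lies in $[0,M]$, and each term is non-increasing in $j\ge0$. Hence some $j\in\{1,\dots,N_1\}$ satisfies

$$
\Lambda_{j-1}(z^l)\le\Lambda_j(z^l)+\tau\qquad\text{for all }l.
$$

Let $g^l$ attain $\Lambda_{j-1}(z^l)$. In (5), take the features $1$, $\sigma_v$ and all the $g^l$. Neither $j$ nor these features depend on $\xi_A$.

Fix $z\in[-1,1]^A$. Comparison with $c=0$ gives $\tau\|c(z)\|_2^2\le1$, so $\|c(z)\|_1\le Q$. Every feature has $|\cdot|_1\le Q^{j-1}$, and therefore $|g_z|_1\le Q^j$.

Next compare $g_z$ with the feature $g^l$ of a grid point near $z$:

$$
\mathcal L_z(g_z)\le e^\tau\Lambda_{j-1}(z^l)+\tau\le e^\tau\big(\Lambda_j(z^l)+\tau\big)+\tau\le e^{2\tau}\Lambda_j(z)+3\tau\le\Lambda_j(z)+6\tau.
$$

Let $\bar g$ attain $\Lambda_j(z)$. It is the projection of $\sigma_u$ onto a convex set, so $\|g-\bar g\|_z^2\le\mathcal L_z(g)-\Lambda_j(z)$ for every $g$ in that set. Thus every near-minimizer $g$ at level $j$ satisfies

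$$
\|g-g_z\|_z\le\sqrt\tau+\sqrt{6\tau}\le4\sqrt\tau.
$$

By (4), $|w_v(g)-W(z)|\le4\sqrt{\tau/\kappa}=\eta/2$. Now set $z=\xi_A$ and apply (6). $\square$

The next lemma bounds the number of large coefficients. Its variance bound is the argument of [1, Lemma 7] and [22].

**Lemma 4.** *A near-minimizer has at most $N_2$ spin coefficients of magnitude $\eta/2$ or more.*

*Proof.* Its loss is at most $1+\tau$, so $\mathbb Eg^2\le(1+\sqrt{1+\tau})^2\le5$. Color the graph properly with $d+1$ colors. Some color class carries at least a fraction $1/(d+1)$ of the sum $\sum_{i\in V\setminus u}w_i^2$. Given all other spins, the spins of this class are independent, each with variance at least $\kappa$. Hence $\kappa\sum_{i\in V\setminus u}w_i^2/(d+1)\le5$. $\square$

Call the samples *$(q,\varepsilon)$-accurate* if every function of at most $q$ spins with values in $[-1,1]$ has empirical mean within $\varepsilon$ of its true mean.

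**Lemma 5.** *(a) For every field, the samples are $(q,\varepsilon)$-accurate with probability at least $1-\delta'$ if $n\ge4^q\varepsilon^{-2}\ln\big(2(2p+1)^q/\delta'\big)$.*

*(b) If they are $(q,\varepsilon)$-accurate with $\varepsilon\le\kappa\alpha(\kappa/4)^q/8$, then the screening step returns $\partial u$ from any list $J\supseteq\partial u$ with $|J|<q$.*

*Proof.* (a) There are at most $(2p+1)^q$ assignments to at most $q$ spins. By Hoeffding's inequality and a union bound, all of their probabilities are estimated within $2^{-q}\varepsilon$.

(b) By (2), each event $\sigma_J=a$ has probability at least $(\kappa/4)^q$. So $\hat f$ is within $2\varepsilon(4/\kappa)^q\le\kappa\alpha/4$ of $\tanh(h_u+\xi_u)$. Flipping a non-neighbor does not change this function. By (A3), flipping a neighbor changes it by at least $2\kappa\alpha$ at some configuration. $\square$

### 3.3 Screening Tests

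We first identify when the statistic (3) vanishes.

**Lemma 6.** *If every interaction that contains exactly one spin of $S$ lies inside $S\cup J$, then $\Gamma(S,J)=0$.*

*Proof.* Interactions containing zero or two spins of $S$ are unchanged when all of $S$ is flipped. Hence the odds of $\sigma_S=b$ against $\sigma_S=-b$, given the other spins, depend only on $\sigma_J$. Given $\mathcal E$, the spin $\sigma_u$ is therefore independent of the spins outside $S\cup J$. $\square$

The converse needs a tail bound whose exponent does not depend on $d$. As in [14, 15], we express a correlation through a polynomial in the fields.

**Lemma 7.** *Let $S=\{u\}$, or let $S=\{u,v\}$ with $u,v$ at graph distance at least $4$. Let $J$ be a fixed set disjoint from $S$, with $|J|\le\Delta$ and $\partial u\not\subseteq J$. Then for all $\zeta>0$,*

$$
\mathbb P\big[\Gamma(S,J)\le2\zeta\big]\le C_2\,\zeta^{1/3},
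$$

*where $C_2$ depends only on $d,\gamma,\alpha,s,\Delta$. The bound holds conditionally on the fields at all spins not adjacent to $S$.*

*Proof.* We first claim that a polynomial $P$ of degree at most $2$ in each of $m$ variables satisfies

$$
\int_{[-1,1]^m}|P(t)|^{-1/3}dt\le12^m|P(a)|^{-1/3}\qquad\text{for all }a\in[-1,1]^m. \tag{7}
$$

For $m=1$ and $P(a)\neq0$, we have $|P(a)/P(t)|\le\prod_y(1+2/|t-y|)$, where $y$ runs over at most two roots. By the Cauchy–Schwarz inequality, the integral of the cube root of this product is at most

$$
\sup_y\int_{-1}^1\Big(1+\frac2{|t-y|}\Big)^{2/3}dt\le2+6\cdot2^{2/3}<12.
$$

Integrating one variable at a time gives (7).

Choose $i\in\partial u\setminus J$, and a configuration $\bar\sigma$ at which flipping $i$ changes $h_u$ by at least $2\alpha$. Let $\mathcal E=\{\sigma_J=\bar\sigma_J,\ \sigma_S=\pm\bar\sigma_S\}$. Let $B$ be the set of neighbors of $S$ outside $J\cup\{i\}$, and put $m=|B|\le2d$. Fix the fields outside $B$, and let $\mu^0$ be the model with zero field on $B$.

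With $t_j=\tanh\xi_j$,

$$
\mu_\xi(\sigma)=\frac{\mu^0(\sigma)}{Y(t)}\prod_{j\in B}(1+t_j\sigma_j),\qquad 0<Y(t)\le2^m.
$$

So the expression in (3) for this $\mathcal E$ and $i$ equals $P(t)/Y(t)^2$, where $P$ has degree at most $2$ in each variable. In particular $|P(t)|\le4^m\Gamma(S,J)$. Writing $\mathcal E'=\mathcal E\cap\{\sigma_B=\bar\sigma_B\}$,

$$
P(\bar\sigma_B)=4^m\,\mu^0(\mathcal E')^2\operatorname{Cov}_{\mu^0}[\sigma_u,\sigma_i\mid\mathcal E'].
$$

Given $\mathcal E'$ and the spins outside $S$, the mean of $\sigma_u$ is

$$
\tanh(h_u+\xi_u)\qquad\text{or}\qquad\tanh\big(h_u+\xi_u+\bar\sigma_u\bar\sigma_v(h_v+\xi_v)\big),
$$

according to whether $|S|$ is $1$ or $2$. In the second case $h_v$ does not involve $\sigma_i$. In both cases the mean equals $c_0+c_1\sigma_i$, with $|c_1|\ge\alpha\cosh^{-2}(2\gamma+2)$.

By (2), the covariance has magnitude at least $\kappa|c_1|$, and $\mu^0(\mathcal E')\ge(\kappa/4)^{\Delta+2d+2}$. Hence $|P(\bar\sigma_B)|$ is bounded below by a positive constant. The $t_j$ are independent, with densities at most $2/s$. Markov's inequality for $|P(t)|^{-1/3}$, together with (7), completes the proof. $\square$

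The set $\widehat{\partial u}$ depends on the field, so Lemma 7 does not apply to it directly. However, it is computed from few samples, and these reveal little about the nearby fields. The following is a max-information argument in the sense of [24].

**Lemma 8.** *Let $\hat J\subseteq V\setminus u$ be any set computed from $n_0$ samples. Then*

$$
\mathbb P\big[\,|\hat J|\le\Delta,\ \partial u\not\subseteq\hat J,\ \Gamma(\{u\},\hat J)\le2\zeta\,\big]\le e\,(2dn_0)^d\,C_2\,\zeta^{1/3}.
$$

*Proof.* Fix the fields outside $\partial u$ and write $z=\xi_{\partial u}$. Choose at most $(2dn_0)^d$ points $z^l$ such that every $z$ is within $\ell_1$-distance $1/(2n_0)$ of one of them. Moving from that point to $z$ multiplies the probability of any $n_0$ samples by at most $e$. Therefore, for every $J$,

$$
\mathbb P[\hat J=J\mid z]\le e\sum_l\mathbb P[\hat J=J\mid z^l].
$$

The right side does not depend on $z$. Multiply by the indicator of $\Gamma(\{u\},J)\le2\zeta$, average over $z$ using Lemma 7, and sum over the sets $J$ with $|J|\le\Delta$ and $\partial u\not\subseteq J$. $\square$

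### 3.4 Proof of the Main Theorems

*Proof of Theorem 1 (Neighborhood Recovery).* Put $R=Q^{N_1}$, $q=N_1N_2+1$ and

$$
\varepsilon=\min\Big\{\frac{\tau}{4(1+R)^2},\ \frac{\kappa\alpha}8\Big(\frac\kappa4\Big)^q\Big\}.
$$

By Lemma 5(a), $O(\ln p)$ samples are $(q,\varepsilon)$-accurate with probability at least $1-\delta/2$. On this event, the empirical and true losses differ by at most $(1+R)^2\varepsilon\le\tau/4$ throughout $|g|_1\le R$. Every function computed in the regression step is then a near-minimizer at its level.

With probability at least $1-\delta/2$, the conclusion of Lemma 3 holds for all $v\in\partial u$. On both events, each neighbor has a coefficient of magnitude at least $\eta/2$ at some level. By Lemma 4 it enters the list $J$. Since $|J|<q$, Lemma 5(b) gives $\widehat{\partial u}=\partial u$.

For the running time we use the Frank–Wolfe method. After $T$ iterations its error is at most $2C_f/(T+2)$, where $C_f$ is the curvature constant [21, Theorem 1]. For our quadratic loss, $C_f$ is twice the largest empirical mean of $(g-g')^2$ over feasible $g,g'$, so $C_f\le8R^2$. Hence $\lceil32R^2/\tau\rceil$ iterations suffice. Each costs $O(np)$, which gives $O(p^2\ln p)$ over all nodes.

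Finally, $N_1$, $N_2$ and $Q$ are at most $\eta^{-O(d)}$, so $C\le\exp(\eta^{-O(d)})$. Since $D=(2de^\gamma/\alpha)^{O(d)}$, the stated bound on $C$ follows. $\square$

*Proof of Theorem 2 (Exact Structure Learning).* We define three events, each failing with probability at most $\epsilon/3$.

*First event.* Run Regress-and-Screen on $n_0=O(\ln p)$ of the samples, with $\delta=2^{-d}\nu\epsilon/3$. By Theorem 1 and Markov's inequality, at most $2^{-d}\nu p$ of its outputs are wrong.

*Second event.* Let $\mathbb B(u,t)$ be the ball of radius $t$ around $u$ in the true graph. Consider the following tests, restricted to $|J|\le\Delta$ and $\partial u\not\subseteq J$:

- $(\{u\},J)$, where $J$ has at most $r$ elements outside $\mathbb B(u,3)$;
- $(\{u,v\},J)$, where $u,v$ are at distance at least $4$ and $J\subseteq\mathbb B(u,2)\cup\mathbb B(v,2)$;
- $(\{u\},J)$ with $J=\widehat{\partial u}$.

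The first two families do not depend on the field and have $O(p^{r+1})$ members. By Lemmas 7 and 8, the probability that any listed test has $\Gamma\le2\zeta$ is

$$
O\big(p^{r+1}+p\,n_0^d\big)\,\zeta^{1/3}=O(p^{r+1})\,\zeta^{1/3}.
$$

Take $\zeta=c\,p^{-3r-3}$ with a small constant $c$. The second event is that all listed tests have $\Gamma>2\zeta$.

*Third event.* By Lemma 5(a), $n=O(p^{6r+6}\ln p)$ samples are $(\Delta+3,\zeta/4)$-accurate. Every empirical statistic (3) is then within $\zeta$ of its true value. For small $c$, Lemma 5(b) applies as well.

Assume all three events. Then every test with $\Gamma=0$ passes, and every listed test fails.

*Correctness.* In the initial tests, every correct output passes by Lemma 6. Any set that passes contains $\partial u$ and is reduced to $\partial u$ by screening. So at most $2^{-d}\nu p$ nodes remain unresolved.

Suppose all neighborhoods recorded so far are correct. Then $\mathcal N(u)\subseteq\mathbb B(u,2)$ for every $u$. If step 1 passes, then $\mathcal N(u)\supseteq\partial u$ and the record is correct.

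If step 1 fails, Lemma 6 gives a spin $i\in\partial u\setminus\mathcal N(u)$. For $v$ at distance at least $4$ from $u$, we also have $i\notin\mathcal N(v)$. The test of $\{u,v\}$ in step 2 is therefore listed, and it fails. Hence $\mathcal T(u)\subseteq\mathbb B(u,3)$.

It follows that every set in step 3 has size at most $\Delta$, and that its test is listed unless the set contains $\partial u$. Any new record is again correct. This proves (i).

*Progress.* Suppose that the model is peelable and that the algorithm stops with an unresolved node. Let $\mathcal F$ be the family of interactions that contain no resolved spin. Each spin lies in fewer than $2^d$ interactions, so $|\mathcal F|\le\nu p$. By the definition of $\mathcal N$,

$$
u\text{ unresolved},\quad K\ni u\text{ an interaction},\quad K\notin\mathcal F\quad\Longrightarrow\quad K\subseteq\mathcal N(u)\cup\{u\}. \tag{8}
$$

If $\mathcal F$ is empty, (8) shows that step 1 resolves every remaining node, a contradiction.

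Otherwise, let $u$ be the spin provided by peelability, and let $v\ne u$ be any twin of it. Both are unresolved. An interaction containing exactly one of $u,v$ is not in $\mathcal F$. By (8) and Lemma 6, $v\in\mathcal T(u)$.

Thus all but at most $r$ neighbors of $u$ lie in $\mathcal N(u)\cup\mathcal T(u)$. Step 3 tries the remaining ones as $X$ and resolves $u$, again a contradiction. This proves (ii).

There are at most $p+1$ sweeps. Each makes $O(p^{r+1})$ tests, and each test costs $O(np)$. The total time is $O(p^{7r+9}\ln p)$. $\square$

## 4 Diluted Spin Glasses and Hard Instances

The standard sparse model of high order is the diluted $k$-spin model. Each spin has $\ell$ sockets, each of $p\ell/k$ interactions has $k$ sockets, and the two sets of sockets are matched uniformly at random. We condition on the interactions being distinct $k$-sets. For fixed $k\ge3$ and $\ell$, the probability of this event is bounded away from zero. The next proposition is the usual expansion estimate for sparse codes. Our second stage is modeled on the peeling decoder for such codes [23].

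**Proposition 2.** *For $k\ge3$ and $\ell\ge1$ there is $\nu>0$ such that this hypergraph is $(2,\nu)$-peelable with probability $1-O(p^{-1/2})$.*

*Proof.* It suffices to work before conditioning. Fix $m\le p/(2k)$ interactions and reveal their $km$ sockets in turn. Call a socket a *repeat* if it meets a spin seen earlier. Given the past, this has probability at most $km\ell/(p\ell-km)\le2km/p$. The probability that some family of $m$ interactions has at least $3m/2$ repeats is therefore at most

$$
\Big(\frac{ep\ell}{km}\Big)^m2^{km}\Big(\frac{2km}p\Big)^{3m/2}=\Big(c\sqrt{m/p}\Big)^m,\qquad c=c(k,\ell).
$$

Choose $\nu\le1/(2k)$ with $c\sqrt\nu\le1/2$. The sum of these bounds over $1\le m\le\nu p$ is $O(p^{-1/2})$.

In a family with fewer than $3m/2$ repeats, fewer than $3m$ sockets meet spins that are shared between members. So some member has at most two shared spins. Its other spins, of which there are at least $k-2\ge1$, are twins of one another. Any of them can serve as $u$. $\square$

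Now place arbitrary couplings with $\alpha\le|\theta^*_K|\le\beta$ on this hypergraph. Assumptions (A1)–(A3) hold with $d=\ell(k-1)$ and $\gamma=\beta\ell$. By Theorem 2, the graph of this model in a random field is recovered exactly, with any prescribed probability, in time $O(p^{23}\ln p)$. This holds for every fixed $k$ and at every fixed temperature.

We finish with the lower bound. It exploits the rare interactions on which all fields happen to be very small.

*Proof of Theorem 3 (Hardness with Few Samples).* Let $m=\lfloor\sqrt p\rfloor$ and $\rho=s\,p^{-1/(2k)}$. Draw the field, together with a uniformly random sequence of $\lceil\sqrt p\rceil$ disjoint $k$-sets to serve as interactions. Call a spin *quiet* if $|\xi_i|\le\rho$.

The interactions are entirely quiet independently, each with probability $p^{-1/2}$. So at least one is entirely quiet with probability at least $1-1/e$. With probability $1-o(1)$, at least $m$ quiet spins lie in no interaction. For large $p$, both events hold with probability at least $3/5$. Condition on them, which can be done by rejection sampling. The assumed algorithm still succeeds with probability at least $5/6$.

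Let $K$ be the first quiet interaction. Form a set $Y$ by adding to $K$ a uniformly random set of $m-k$ quiet spins that lie in no interaction. Given the field, the other interactions and $Y$, the set $K$ is a uniform $k$-subset of $Y$. We may therefore discard $K$, identify $Y$ with the spins of the parity instance, and let the unknown set $T$ take the place of $K$. The law of the model is unchanged.

To simulate a sample, draw the spins outside $Y$ exactly. They form known independent blocks of size at most $k$. On $Y$, take a sample of the parity instance and overwrite each $\sigma_i$ by $\operatorname{sign}\xi_i$, independently with probability $|\tanh\xi_i|$.

The spins of $Y\setminus T$ then have exactly the correct law and are independent of $\sigma_T$. On $T$, the overwriting moves the law by at most $k\rho$ in total variation, and the true field moves it by at most $2k\rho$. The total error over $n$ samples is at most $3k\rho n\le3kp^{-1/(6k)}=o(1)$.

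The simulation takes time $O(p^2)$. With probability $5/6-o(1)$ the algorithm returns the true graph, whose restriction to $Y$ is the clique on $T$. $\square$

## 5 Conclusions and Path Forward

A weak random field makes almost every neighborhood of a bounded-degree GM learnable with the scaling in $p$ familiar from Ising models: logarithmically many samples and quasi-quadratic time. This requires no assumption on the order of the interactions or on the decay of correlations. With polynomially many samples the correct neighborhoods can be certified. On peelable hypergraphs, including random regular ones, the remaining neighborhoods can then be found.

Two questions remain open. The first is whether peelability can be removed from Theorem 2. The exponent $D$ in (6) grows with the degree, so our bound for regression alone does not reach the worst of the $p$ nodes in fixed polynomial time. The second is whether the constant in Theorem 1 can be made singly exponential in $d$ and $\gamma$, as it is for interaction screening on Ising models.
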